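# BREGMAN PROJECTION ALGORITHMS WITH RESOLVENTS RESTRICTED TO THE SHRINKING SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Bregman projection algorithm for a common solution of a maximal monotone inclusion and a monotone equilibrium problem, in which both resolvent inequalities are imposed only on the part of the feasible set that has not been cut off. The restricted problems can have spurious solutions. We prove that the algorithm still converges strongly in a reflexive Banach space, provided a common solution exists and the Bregman function and the parameters satisfy the usual conditions. Two planar examples show that this fails for the deepest cuts and for separate cuts. For the ordinary shrinking method in Hilbert spaces, the dimension-free worst-case order of the best residual in $N$ steps is $N^{-1/4}$, both with and without the restriction.

**Keywords.** Bregman projection; Equilibrium problem; Monotone operator; Restricted resolvent; Convergence rate.

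**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C33.

## 1. Introduction

Hybrid projection methods obtain strong convergence by projecting the starting point onto sets $C_n$ that contain the solutions. They go back to Haugazeau [1], and include the method of Solodov and Svaiter [2], the CQ method [3] and the shrinking projection method [4]. For equilibrium problems and Bregman distances, see [5]-[9]. In these works the cuts determine where the next iterate lies, but the resolvents or mappings are those of the original problem.

Yuan [10] studied such a method for a maximal monotone operator and an equilibrium problem on a set $C$. The proof of [10, Theorem 3.1] uses the resolvent inequality for all $y\in C$. Corollaries 3.2 and 3.3 of [10], stated without proof, impose it only for $y\in C_n$, and so do not follow from that proof. This may be a misprint, but it raises a natural question.

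*Once a part of the feasible set has been cut off, may the subproblems forget it as well?*

The usual argument shows only that the limit solves the problem on $\bigcap_n C_n$. This suffices for paramonotone operators [11], and conditions of that kind are customary in cutting plane methods [12]. It does not suffice for monotone operators. If the rotation of the plane by a right angle is restricted to a line through its zero, then every point of the line solves the restricted variational inequality. The abstract theorems of [7, 8] do not settle the matter, since their closedness hypotheses are exactly what is in doubt. We know of no earlier answer.

We show that the answer is yes. Both resolvents may be restricted, in the shrinking method and in the CQ method. The main observation is that each cut leaves a ball around the solution, and that a cut can reduce the radius of this ball only when the error caused by the restriction is controlled by the current step.

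Section 2 collects the tools. Section 3 contains the convergence theorem, two counterexamples for other cuts, and the rates in Hilbert spaces. For two problems, the restriction does not change the worst-case order. For a single equilibrium problem with a constant resolvent parameter, it costs at most a logarithmic factor.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space, $C\subset E$ is nonempty, closed and convex, and $\mathbb B(w,\rho)$ is the closed ball with centre $w$ and radius $\rho$. As in [10], the convex function $g:E\to\mathbb R$ is strongly coercive, and is bounded, uniformly convex and uniformly smooth on bounded sets. Its Bregman distance $D(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$ satisfies

$$D(w,x)-D(w,z)=D(z,x)+\langle w-z,\nabla g(z)-\nabla g(x)\rangle. \tag{2.1}$$

The function $\xi\mapsto D(w,\nabla g^*(\xi))=g(w)+g^*(\xi)-\langle w,\xi\rangle$ is convex.

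**Lemma 2.1.** [6, 13, 14] *The following statements hold.*

(1) *$\nabla g$ is a bijection with inverse $\nabla g^*$, and is uniformly continuous on bounded sets. The sublevel sets of $D(\cdot,w)$ and $D(w,\cdot)$ are bounded.*

(2) *For bounded sequences, $D(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.*

(3) *On a nonempty closed convex set $K$, the function $D(\cdot,x)$ has a unique minimizer $z=Proj^g_Kx$. For all $y\in K$, we have $\langle y-z,\nabla g(x)-\nabla g(z)\rangle\le0$ and $D(y,z)+D(z,x)\le D(y,x)$.*

We consider a maximal monotone operator $A:E\to2^{E^*}$ with $Dom(A)\subset C$, and a bifunction $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$,

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$. The generalized problem of [10] is the case $F(x,y)=f(x,y)+\langle y-x,Bx\rangle+\varphi(y)-\varphi(x)$. We write $N_K$ for the normal cone operator of $K$.

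**Lemma 2.2.** [6, 15, 16, 17] *Let $r,s>0$.*

(1) *$A^{-1}(0)$ and $EP(F)$ are closed and convex. If $x\in C$ and $F(y,x)\le0$ for all $y\in C$, then $x\in EP(F)$.*

(2) *For $x\in E$ and a nonempty closed convex $K\subset C$, there is a unique $u\in K$ with $rF(u,y)+\langle y-u,\nabla g(u)-\nabla g(x)\rangle\ge0$ for all $y\in K$. For $K=C$ it is denoted by $S_rx$. In a Hilbert space with $g=\frac12\|\cdot\|^2$, the mapping $S_r$ is firmly nonexpansive.*

(3) *$J^A_s=(\nabla g+sA)^{-1}\nabla g$ is single-valued and defined on $E$. If $P$ is closed and convex and its interior meets $Dom(A)$, then $A+N_P$ is maximal monotone.*

The next lemma is a form of the classical Slater point estimate; compare Robinson [18].

**Lemma 2.3.** *Let $w\in C$ and $\rho>0$, and let $P$ be a convex set containing $\mathbb B(w,\rho)$. If $\psi:C\to\mathbb R$ is convex and $\psi\ge0$ on $C\cap P$, then*

$$\psi(y)\ge-\frac{\psi(w)}{\rho}\|y-u\|,\quad\forall y\in C,\ u\in P.$$

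**Proof.** The case $y=u$ is clear. Otherwise, put $t=\rho/(\rho+\|y-u\|)$. The point

$$ty+(1-t)w=tu+(1-t)\Big(w+\rho\frac{y-u}{\|y-u\|}\Big)$$

lies in $C\cap P$. Hence $0\le t\psi(y)+(1-t)\psi(w)$, which is the assertion. $\square$

## 3. Main results

**Theorem 3.1.** *Let $E,C,g,A,F$ be as in Section 2, and assume that $\Omega=A^{-1}(0)\cap EP(F)$ is nonempty. Let $s>0$, $\inf_n r_n>0$, $0\le\theta_n<1$, and $0\le\alpha_n\le1-\lambda$ for some $\lambda>0$. Starting from $x_1\in C$ and $C_1=C$, make any choices such that*

$$\begin{cases}
a_n\in Az_n,\quad \langle y-z_n,sa_n+\nabla g(z_n)-\nabla g(x_n)\rangle\ge0,\quad\forall y\in C_n,\\
y_n=\nabla g^*(\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(z_n)),\\
u_n\in C,\quad r_nF(u_n,y)+\langle y-u_n,\nabla g(u_n)-\nabla g(y_n)\rangle\ge0,\quad\forall y\in C_n,\\
C_{n+1}\text{ is closed and convex},\quad C_n\cap H_n\subset C_{n+1}\subset C\cap H_n\cap Q_n,\\
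x_{n+1}=Proj^g_{C_{n+1}}x_1,
\end{cases}\tag{3.1}$$

*where $\gamma_n=(1-\alpha_n)D(z_n,x_n)+D(u_n,y_n)$ and*

$$\begin{aligned}
H_n&=\{z\in E:D(z,u_n)+\theta_n\gamma_n\le D(z,x_n)\},\\
Q_n&=\{z\in E:\langle z-x_n,\nabla g(x_1)-\nabla g(x_n)\rangle\le0\}.
\end{aligned}$$

*Such choices exist at every step, and $\{x_n\}$ converges strongly to $p=Proj^g_\Omega x_1$.*

**Proof.** Put $\lambda_n=1-\alpha_n$. Denote the left-hand sides of the two inequalities in (3.1) by $\phi_n(y)$ and $\psi_n(y)$. These functions are convex on $C$ and nonnegative on $C_n$. Put

$$d_n=\nabla g(x_n)-\nabla g(u_n),\quad h_n(z)=D(z,x_n)-D(z,u_n),\quad m_n=h_n(p)-\theta_n\gamma_n.$$

The function $h_n$ is affine with gradient $-d_n$, and $h_n(x_n)\le0$. Hence

$$H_n=\{z:\langle z-p,d_n\rangle\le m_n\},\qquad h_n(z)\le\|z-x_n\|\,\|d_n\|,\quad\forall z\in E. \tag{3.2}$$

*Step 1. The iteration is well defined and $p\in C_n$.* Suppose that $p\in C_n$. One may take $z_n=J_s^Ax_n$ and $u_n=S_{r_n}y_n$. Since $C_n\subset Q_n$, one may also take $C_{n+1}=C_n\cap H_n$.

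For any admissible choice, monotonicity gives $\langle z_n-p,a_n\rangle\ge0$ and $F(u_n,p)\le0$. By (2.1) and the convexity noted after it,

$$\begin{aligned}
D(p,z_n)&\le D(p,x_n)-D(z_n,x_n)-\phi_n(p),\\
D(p,y_n)&\le\alpha_nD(p,x_n)+\lambda_nD(p,z_n),\\
D(p,u_n)&\le D(p,y_n)-D(u_n,y_n)-\psi_n(p).
\end{aligned}\tag{3.3}$$

Combining these inequalities, we obtain

$$m_n\ge(1-\theta_n)\gamma_n+\lambda_n\phi_n(p)+\psi_n(p). \tag{3.4}$$

All three terms on the right are nonnegative. Thus $p\in C_n\cap H_n\subset C_{n+1}$.

*Step 2. The steps tend to zero.* Since $p\in C_n$ and $x_{n+1}\in Q_n$, we have

$$\begin{aligned}
D(p,x_n)+D(x_n,x_1)&\le D(p,x_1),\\
D(x_{n+1},x_n)+D(x_n,x_1)&\le D(x_{n+1},x_1).
\end{aligned}\tag{3.5}$$

So $D(x_n,x_1)$ is nondecreasing and bounded, and $D(x_{n+1},x_n)\to0$. By (3.3) and (3.5), the sequences $\{x_n\},\{z_n\},\{y_n\},\{u_n\}$ are bounded. From $x_{n+1}\in H_n$ we get $D(x_{n+1},u_n)\to0$. Lemma 2.1 now yields $\|x_n-u_n\|\to0$ and $\|d_n\|\to0$.

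By (3.4), both $m_n$ and $\gamma_n$ lie in $[0,h_n(p)]$. They therefore tend to zero by (3.2). In particular, $\|z_n-x_n\|\to0$ and $\|u_n-y_n\|\to0$.

*Step 3. Passing from $C_n$ to $C$.* If $\gamma_n=0$, then $x_n=z_n=y_n=u_n$. Hence $d_n\ne0$ implies $m_n>0$, by (3.4) and $\theta_n<1$. Define

$$\delta_n=\frac{m_n}{\|d_n\|},\qquad\rho_n=\min_{k<n}\delta_k,\qquad\kappa_n=\frac{m_n}{\rho_n},\qquad P_n=\bigcap_{k<n}H_k,$$

with the conventions $\delta_n=\infty$ if $d_n=0$, $\rho_1=\infty$ and $P_1=E$. Then $\rho_n>0$ and $\mathbb B(p,\rho_n)\subset P_n$. By induction, $C\cap P_n\subset C_n$. Lemma 2.3 and (3.4) give

$$\min\{\lambda_n\phi_n(y),\psi_n(y)\}\ge-\kappa_n\|y-u\|,\quad\forall y\in C,\ u\in P_n. \tag{3.6}$$

If $\rho_n=\infty$, this holds with $\kappa_n=0$ because $C_n=C$. The definitions also give

$$\delta_n<\rho_n\ \Longrightarrow\ \kappa_n\le\|d_n\|. \tag{3.7}$$

If $\delta_n<\rho_n$ for infinitely many $n$, then $\kappa_n\to0$ along these indices. Otherwise $\rho_n$ is eventually constant, and $\kappa_n\to0$ because $m_n\to0$. In both cases $\liminf_n\kappa_n=0$.

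*Step 4. The limit.* Choose a subsequence along which $\kappa_n\to0$ and $x_n\rightharpoonup\bar x\in C$. Along it, $z_n\rightharpoonup\bar x$ and $u_n\rightharpoonup\bar x$. For $y^*\in Ay$, monotonicity and (3.6) with $u=p$ give

$$s\langle y-z_n,y^*\rangle\ge s\langle y-z_n,a_n\rangle\ge-\frac{\kappa_n}{\lambda}\|y-p\|-\|y-z_n\|\,\|\nabla g(z_n)-\nabla g(x_n)\|.$$

Thus $\langle y-\bar x,y^*\rangle\ge0$, and maximality yields $0\in A\bar x$. Similarly, for $y\in C$,

$$r_nF(y,u_n)\le-r_nF(u_n,y)\le\kappa_n\|y-p\|+\|y-u_n\|\,\|\nabla g(u_n)-\nabla g(y_n)\|.$$

By (A4) and $\inf_n r_n>0$, we get $F(y,\bar x)\le0$. Hence $\bar x\in\Omega$ by Lemma 2.2.

Weak lower semicontinuity now gives $D(p,x_1)\le D(\bar x,x_1)\le\lim_nD(x_n,x_1)$. By (3.5), $D(p,x_n)\to0$ along the whole sequence, so $x_n\to p$. $\square$

The choice $C_{n+1}=C_n\cap H_n$ is the shrinking method, and $C_{n+1}=C\cap H_n\cap Q_n$ is the CQ method. The first choice with $\theta_n=0$ and $z_n=J^A_sx_n$ gives the following.

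**Corollary 3.2.** *Corollaries 3.2 and 3.3 of [10] hold as printed, for every admissible choice of $u_n\in C$.*

We call $z_n$ *exact* if $z_n=J_s^Ax_n$, and $u_n$ *exact* if $u_n=S_{r_n}y_n$. We call an admissible $z_n$ or $u_n$ *restricted* if it lies in $C_n$. In the shrinking method, restricted choices always exist. For $u_n$, apply Lemma 2.2(2) with $K=C_n$. For $z_n$, use the resolvent of $A+N_{P_n}$, which is maximal monotone because $p$ is interior to $P_n$. With these choices, step $n$ uses $A$ only on $C_n$ and $F$ only on $C_n\times C_n$.

Next, we show that the form of the cut matters. In both examples, $E=\mathbb R^2$, $g=\frac12\|\cdot\|^2$ and $F(x,y)=\langle y-x,Bx\rangle$, where $B$ is monotone and Lipschitz. Both variants converge when all steps are exact: then $\phi_n,\psi_n\ge0$ on $C$, and the proof above applies without Step 3.

**Example 3.3.** *The value $\theta_n=1$ cannot be allowed.* Let $C=E$, $A=0$, $z_n=y_n=x_n$, $r_n=2$ and

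$$B(a,b)=(-b,\ a+2\max\{b,0\}).$$

Then $\Omega=\{0\}$. For $\theta_n=1$ we have $H_n=\{z:\langle z-u_n,x_n-u_n\rangle\le0\}$, the cut of [2]. Run the shrinking method with restricted steps from $x_1=(-3,12)$. The equation $u_n+2Bu_n=x_n$ gives

$$u_1=(1,2),\quad C_2=\{-2a+5b\le8\},\quad x_2=(1,2),$$

$$u_2=(1,0)\in C_2,\quad C_3=C_2\cap\{b\le0\},\quad x_3=(-3,0).$$

Since $Bx_3=(0,-3)$, we have $F(x_3,y)\ge0$ on $C_3$. Hence $u_3=x_3$, and the sequence stays at $(-3,0)\notin\Omega$.

**Example 3.4.** *The two steps cannot be given separate cuts.* Replace the rule for $C_{n+1}$ by

$$C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-y_n\|\le\|z-x_n\|\}.$$

Let $C=\{b\le1\}$, $A=N_{\{b=0\}}$, $B(a,b)=(b,-a)$, $r_n=1$, $\alpha_n=\frac12$ and $x_1=(3,1)$. Again $\Omega=\{0\}$. Take $z_n$ exact and $u_n$ restricted, and put $t_n=(3/4)^{n-1}$. We claim that

$$x_n=(1+2t_n,t_n),\qquad C_{n+1}=\{b\le t_{n+1},\ 2a-b\le2+3t_{n+1}\}.$$

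Inductively, $y_n=(1+2t_n,t_n/2)$. The point $u=(1+t_n,t_n)$ lies in $C_n\subset\{b\le t_n\}$ and satisfies $Bu+u-y_n=(0,-1-t_n/2)$. Thus $u_n=u$, and the two new cuts give the stated $C_{n+1}$. Its vertex $v=(1+2t_{n+1},t_{n+1})$ satisfies

$$x_1-v=(1-t_{n+1})\big(2(0,1)+(2,-1)\big)\in N_{C_{n+1}}(v).$$

So $x_{n+1}=v$, which proves the claim. Consequently $x_n\to(1,0)\notin\Omega$.

We now measure the cost of the restriction. **From here on, $E$ is a Hilbert space, $g=\frac12\|\cdot\|^2$, $\theta_n=0$ and $C_{n+1}=C_n\cap H_n$.** Put $\Delta=\|x_1-p\|$ and

$$R_n=\max\{\|x_n-J_s^Ax_n\|,\ \|x_n-S_{r_n}x_n\|\}.$$

This is the residual of the original, unrestricted problems.

**Theorem 3.5.** *Under the assumptions of Theorem 3.1, suppose that each $z_n$ and each $u_n$ is exact or restricted. Then*

$$\min_{n\le N}R_n\le\frac{4\sqrt2\,\Delta}{\lambda N^{1/4}},\quad\forall N\ge1.$$

**Proof.** Let $\hat u=S_{r_n}y_n$ and $\hat z=J_s^Ax_n$. Their defining relations and monotonicity give

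$$\psi_n(\hat u)\le-\|\hat u-u_n\|^2,\qquad\phi_n(\hat z)\le-\|\hat z-z_n\|^2. \tag{3.8}$$

Restricted points lie in $C_n\subset P_n$. So (3.6), with $u=u_n$ or $u=z_n$, yields $\|\hat u-u_n\|\le\kappa_n$ and $\lambda_n\|\hat z-z_n\|\le\kappa_n$. These bounds are trivial for exact points. By the Cauchy-Schwarz inequality,

$$\|d_n\|\le\lambda_n\|x_n-z_n\|+\|y_n-u_n\|\le2\sqrt{\gamma_n}\le2\sqrt{m_n}.$$

Since $I-S_{r_n}$ is nonexpansive, $\|x_n-S_{r_n}x_n\|\le\|x_n-y_n\|+\|y_n-\hat u\|$. Together these estimates give

$$\lambda R_n\le2\sqrt{m_n}+\kappa_n. \tag{3.9}$$

Put $\eta=\lambda\min_{n\le N}R_n$, and assume $\eta>0$. If $k\le N$ and $\delta_k<\rho_k$, then (3.7) and (3.9) give $\eta\le4\sqrt{m_k}$. Hence $\delta_k\ge\sqrt{m_k}/2\ge\eta/8$. It follows that $\rho_n\ge\eta/8$ for all $n\le N$.

Now (3.9) gives $\eta\le2\sqrt{m_n}+8m_n/\eta$, which forces $m_n\ge\eta^2/16$. By (3.2) and (3.5), $m_n\le\Delta\|d_n\|$. Since $x_{n+1}\in H_n$, we also have

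$$\tfrac14\|d_n\|^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_1\|^2-\|x_n-x_1\|^2. \tag{3.10}$$

Summation gives $N\eta^4/256\le\Delta^2\sum_n\|d_n\|^2\le4\Delta^4$. $\square$

A single equilibrium problem is the case $A=N_C$, $z_n=y_n=x_n$. With exact steps we then have $R_n=\|d_n\|$, so (3.10) shows that $R_n\ge\varepsilon$ for at most $4(\Delta/\varepsilon)^2$ indices. To treat restricted steps, we centre the ball at a Tikhonov regularized solution instead of $p$.

**Theorem 3.6.** *Let $EP(F)\ne\emptyset$, $A=N_C$, $z_n=y_n=x_n$ and $r_n=r>0$, and let each $u_n$ be exact or restricted. If $R_n\ge\varepsilon>0$ for all $n\le N$, then*

$$N\le1+512\,(\Delta/\varepsilon)^2\log(8\Delta/\varepsilon).$$

**Proof.** Translate so that $x_1=0$. Note that $\Delta>0$, since $R_1>0$. Put

$$\mu=4\Delta/\varepsilon,\qquad w=S_{\mu r}0,\qquad G_n=\|w\|^2-\|x_n\|^2.$$

Firm nonexpansiveness gives $\|w\|\le\Delta$. By (A2) and the definition of $w$,

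$$-rF(u_n,w)\ge\frac1\mu\langle w-u_n,w\rangle\ge\frac{\varepsilon G_n}{8\Delta}-\frac\varepsilon4\|d_n\|.$$

We prove by induction that $\mathbb B(w,\varepsilon/8)\subset P_n$ for $n\le N$. This is clear for $n=1$. If it holds for $n$, then $w\in C_n$, so $G_n\ge\|w-x_n\|^2$ and $\psi_n(w)\ge0$. Lemma 2.3 and (3.8) give

$$\varepsilon-\|d_n\|\le\|u_n-S_rx_n\|\le8\psi_n(w)/\varepsilon.$$

Using (2.1), we obtain

$$\begin{aligned}
h_n(w)&=\tfrac12\|d_n\|^2+\psi_n(w)-rF(u_n,w)\\
&\ge\frac12\Big(\|d_n\|-\frac\varepsilon2\Big)^2+\frac\varepsilon8\|d_n\|+\frac{\varepsilon G_n}{8\Delta}.
\end{aligned}\tag{3.11}$$

Thus $\mathbb B(w,\varepsilon/8)\subset H_n$, which completes the induction.

For $n\le N$, the right-hand side of (3.11) is positive, while $h_n(w)\le\sqrt{G_n}\|d_n\|$ by (3.2). Hence $G_n\ge\varepsilon^2/64$ and $\|d_n\|\ge\varepsilon\sqrt{G_n}/(8\Delta)$. By (3.10), $G_{n+1}\le(1-\varepsilon^2/(256\Delta^2))G_n$. Therefore

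$$\frac{\varepsilon^2}{64}\le G_N\le\Delta^2\exp\Big(-\frac{(N-1)\varepsilon^2}{256\Delta^2}\Big),$$

and the assertion follows. $\square$

Finally, we show that the exponents in Theorems 3.5 and 3.6 are optimal, even for the unrestricted algorithm.

**Theorem 3.7.** *Fix $N\ge1$, $s>0$, and constant parameters $r_n=r>0$ and $\alpha_n=\alpha\in[0,1)$. There is a problem with $C=E$ finite-dimensional, $\Omega\ne\emptyset$ and $\Delta>0$, such that the first $N$ exact steps are also restricted and*

$$\min_{n\le N}R_n\ge\frac{\Delta}{39N^{1/4}}.$$

*In the setting of Theorem 3.6, the same holds with the lower bound $\Delta/(32\sqrt N)$.*

**Proof.** We first prescribe the iterates and then construct the operators. Let $M=\lceil\sqrt N\rceil$, and let $e,e',b_1,\dots,b_M$ be an orthonormal basis of $E=\mathbb R^{M+2}$. Put $b_{M+1}=-b_M$ and

$$q_0=6e,\quad q_j=5e+b_j\ \ (1\le j\le M+1),\quad\sigma_j=\sum_{i=1}^jb_i,\quad t_k=66M+\tfrac{13}5k.$$

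We list points $x_1,x_2,\dots$ and give each a type. The list begins with $0,3e,6e,\dots,(t_0-3)e$, all of type $0$. It continues with rounds $k=0,\dots,M-1$. Round $k$ consists of

- the points $t_ke+13\sigma_{j-1}$, of type $j$, for $j=1,\dots,M$;
- then the point $(t_k+\frac{13}{10})e+\frac{13}2\sigma_M$, of type $M+1$.

Just before the last point of round $0$, we insert the *extra point* $t_0e+13\sigma_M$, of type $M+1$. The list has more than $M^2\ge N$ points. If $x_n$ has type $j$, put $u_n=x_n+q_j$. The resulting cut is

$$H_n=\{z:\langle z,q_j\rangle\ge\langle x_n,q_j\rangle+\tfrac12\|q_j\|^2\}.$$

*Step 1. Each listed point is the projection of $x_1=0$ onto the intersection of the preceding cuts.* This is clear for the points of type $0$. Their cuts together amount to $\langle z,e\rangle\ge t_0$. A point $x$ of type $j$ in round $k$ satisfies

$$\langle x,q_i\rangle=\begin{cases}5t_k+13,&1\le i<j,\\5t_k,&j\le i\le M+1,\end{cases}\tag{3.12}$$

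except that $\langle x,q_{M+1}\rangle=5t_0-13$ at the extra point. Since $\|q_j\|^2=26$, the cut of $x$ is $\langle z,q_j\rangle\ge5t_k+13=5t_{k+1}$, except that the cut of the extra point is $\langle z,q_{M+1}\rangle\ge5t_0$.

Hence $x$ satisfies all preceding cuts. Moreover, for each $i\ge1$, the latest preceding cut with normal $q_i$, if there is one, is active at $x$.

The vector $e$ belongs to the convex cone generated by the active normals. Indeed, up to and including the extra point, the cut $\langle z,e\rangle\ge t_0$ is active. Afterwards $q_M$ and $q_{M+1}$ are both active normals, and their sum is $10e$. Now $x$ has the form

$$x=te+c\sigma_l=(t-5cl)e+c\sum_{i=1}^lq_i,\qquad t\ge66M,\quad0\le c\le13,\quad l=j-1\le M.$$

So $x$ is a nonnegative combination of active normals. This is the optimality condition for the projection of $0$.

*Step 2. If listed points $x,x'$ have types $i,j$, then*

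$$\langle q_i-q_j,x'-x\rangle\ge\tfrac32\|q_i-q_j\|^2. \tag{3.13}$$

We may assume $i<j$. For $i\ge1$, the left-hand side is at least $13$ by (3.12), and $\|q_i-q_j\|^2\le4$. For $i=0$, we have $q_0-q_j=e-b_j$, whose squared norm is $2$. Also $\langle e,x'-x\rangle\ge3$ and $\langle b_j,x'-x\rangle\le0$. This proves (3.13).

*Step 3. The operators.* Let $0\le\beta\le3\sqrt M$, $\tau=(1-\alpha)\beta$ and $w=80Me+\beta e'$. For $x_n$ of type $j$, put $v_n=\tau e'-q_j$. By (3.13), for all indices $n,l$ in the list,

$$\langle v_n-v_l,u_n-u_l\rangle\ge\tfrac12\|v_n-v_l\|^2.$$

By (3.12) for $j\ge1$, and directly for $j=0$,

$$\langle q_j,w-x_n\rangle\ge57M+13\ge\tfrac32(36+9M)\ge\tfrac32(\|q_j\|^2+\beta^2).$$

Consequently

$$\langle v_n,u_n-w\rangle=\langle q_j,w-x_n\rangle-\|q_j\|^2-\tau\beta\ge\tfrac12\|v_n\|^2.$$

These inequalities show that $u_n\mapsto u_n-v_n$, $w\mapsto w$ is a well-defined nonexpansive map. By Kirszbraun's theorem [19], it has a nonexpansive extension $T:E\to E$. Put

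$$B=(I-T)/r,\qquad F(x,y)=\langle y-x,Bx\rangle.$$

Then $B$ is monotone and Lipschitz, $Bw=0$ and $rBu_n=v_n$.

For the first assertion, take $\beta=3\sqrt M$ and $A=N_L$, where $L=\{z:\langle z,e'\rangle=\beta\}$. Then $w\in\Omega$. The exact steps at $x_n$ are

$$z_n=x_n+\beta e',\qquad y_n=x_n+\tau e'=u_n+rBu_n,\qquad S_ry_n=u_n.$$

By Step 1, the algorithm generates our list. We have $z_n\in C_n$ because $e'$ is orthogonal to every $q_j$. We have $u_n\in C_n$ because $\langle q_i,q_j\rangle\ge0$ for all $i,j$. Finally, $R_n\ge3\sqrt M$, $0<\Delta\le\|w\|\le81M$ and $M\le2\sqrt N$. This gives the first bound.

For the second assertion, take $\beta=0$ and $A=N_E=0$. The algorithm generates the same list, now with $R_n=\|x_n-u_n\|\ge5$ and $0<\Delta\le80M\le160\sqrt N$. $\square$

**Remark 3.8.** For constant parameters, Theorems 3.5 and 3.7 show that the dimension-free worst-case order is $N^{-1/4}$ for exact and restricted resolvents alike. For a single equilibrium problem, the bounds for restricted resolvents match up to the logarithm in Theorem 3.6. We do not know whether that logarithm can be removed.
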